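# The cost of not forgetting in sequences of belief revisions

Claude

*Autonomous unpublished manuscript*

## Abstract

The first two postulates of Darwiche and Pearl forbid a revision to forget how two models compare when it does not tell them apart. This requirement is proved to have a computational cost for every AGM operator that meets it, starting from the flat doxastic state. Inference is hard for polynomial time with $O(\log^2 n/\log\log n)$ queries to SAT, under non-uniform truth-table reductions. Unless the polynomial hierarchy collapses, sequences of $m$ revisions require $\Omega(\log^2 m/\log\log m)$ queries. Dropping either postulate allows operators that need only $O(\log m)$. Under the same reductions, hardness rises to $\Delta^p_2$ if the operator also compares models in polynomial time or satisfies the postulate $(\beta1)$ of Booth and Chandler. An operator satisfying all four Darwiche–Pearl postulates is shown to need only $O(\sqrt m\log m)$ queries.

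## 1 Introduction

Iterated belief revision is specified by postulates, but its complexity is mostly established one operator at a time. Inference is $\Delta^p_2$-complete for lexicographic, natural and restrained revision [Lib97, Lib23]. It is only $\Theta^p_2$-complete for very radical and full meet revision, where logarithmically many queries to SAT suffice [Lib23].

Liberatore [Lib25] observed that operators with the same complexity of inference differ on the complexity of forgetting a revision, and traced the difference to the comparison of two models. The other half of that observation also needs an explanation. Why is inference equally hard for operators that sort models so differently? Could a new operator be as cheap as very radical revision and still satisfy the postulates of Darwiche and Pearl [DP97]?

The two cheap operators forget: they erase comparisons between models on which the new formula says the same. The postulates (C1) and (C2) forbid exactly this. The main result of this article is that these two postulates have a cost that no operator avoids.

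The results concern AGM operators applied to satisfiable formulae from the flat doxastic state. Hardness is under polynomial-time truth-table reductions with polynomial advice.

- Every operator satisfying (C1) and (C2) has an inference problem that is hard for $\mathrm P^{\mathrm{NP}[O(\log^2 n/\log\log n)]}$.
- Unless the polynomial hierarchy collapses, every such operator requires $\Omega(\log^2 m/\log\log m)$ queries to SAT on sequences of $m$ revisions.
- Both postulates are needed. Without either one, some operator satisfies the remaining Darwiche–Pearl postulates and needs $O(\log m)$ queries.
- Under (C1) and (C2), inference is $\Delta^p_2$-hard if comparison is polynomial. It is also $\Delta^p_2$-hard under the postulate $(\beta1)$ [BC18], which lexicographic, natural and restrained revision all satisfy [CB19].
- Some operator satisfies all four Darwiche–Pearl postulates and needs $O(\sqrt m\log m)$ queries.

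The first two results assume nothing else about the operator. It may depend on syntax and on the whole history. It may switch between kinds of revision by any rule. It need not be computable. Whether (C1) and (C2) alone force $\Delta^p_2$-hardness is not settled here.

The closest earlier results are in [Lib23], which proves $\Delta^p_2$-hardness for two families of operators, called lexicographic-finding and bottom-refining. Each is defined by a behavior that the Darwiche–Pearl postulates do not require. Nebel [Neb98] derived NP-hardness and coNP-hardness from postulates for a single revision. Schwind et al. [SKLM20] determined the complexity of inference for all AGM operators when the doxastic state is given as a stratified base. Sauerwald and Beierle [SB22] showed that some Darwiche–Pearl operators simulate Turing machines. That result is about how hard such an operator can be, while the question here is how easy.

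Section 2 gives the definitions. Section 3 derives the consequences of the postulates that the reductions use. Section 4 proves the general lower bound and Section 5 its version for short sequences. Section 6 gives the two conditions for $\Delta^p_2$-hardness, Section 7 the operators that need few queries. Section 8 discusses what remains open.

## 2 Definitions

### 2.1 Doxastic states and belief revision

A doxastic state is a connected preorder over the models of a finite alphabet. Smaller models are more believed. The flat state makes all models equivalent.

**Definition 1.** An *operator* assigns a doxastic state $\le_S$ to every finite alphabet and every sequence $S=[S_1,\ldots,S_m]$ of satisfiable formulae over it, so that:

- the state of the empty sequence is flat;
- the minimal models of $\le_{S\cdot A}$ are the $\le_S$-minimal models of $A$.

Here $S\cdot A$ is $S$ followed by $A$. The second condition is the semantic form of the AGM postulates [AGM85, DP97]. Every AGM revision of epistemic states gives an operator in this sense when started from total ignorance, whatever its states contain besides the preorder.

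### 2.2 Postulates

The postulates are stated for all sequences $S$, satisfiable formulae $A,B$ and models $I,J$.

- **(C1)** If $I$ and $J$ both satisfy $A$, then $I\le_{S\cdot A}J$ if and only if $I\le_S J$.
- **(C2)** If $I$ and $J$ both falsify $A$, then $I\le_{S\cdot A}J$ if and only if $I\le_S J$.

The others concern a model $I$ that satisfies $A$ and a model $J$ that does not.

- **(C3)** $I<_S J$ implies $I<_{S\cdot A}J$.
- **(C4)** $I\le_S J$ implies $I\le_{S\cdot A}J$.
- **(P)** $I\le_S J$ implies $I<_{S\cdot A}J$.
- **($\beta$1)** If $J\le_{S\cdot A}I$ and $I$ is not a $\le_S$-minimal model of $B$, then $J\le_{S\cdot B}I$.

The first four are from [DP97], (P) from [BM06, JT07] and $(\beta1)$ from [BC18].

### 2.3 Problems and reductions

*Inference* takes an alphabet, a sequence $S$ of satisfiable formulae and a formula $Q$. It asks whether all minimal models of $\le_S$ satisfy $Q$. *Comparison* asks whether $I\le_S J$ for two given models.

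The class $\mathrm P^{\mathrm{NP}[k(n)]}$ is polynomial time with $k(n)$ queries to SAT. Polynomially many queries give $\Delta^p_2$. Logarithmically many give $\Theta^p_2$, which is also polynomial time with nonadaptive queries [Hem89, BH91].

A *reduction* is a polynomial-time algorithm that receives polynomial advice, depending only on the size of its input, and makes nonadaptive inference queries. If inference is hard for a class and belongs to $\Theta^p_2$, that class is contained in $\Theta^p_2/\mathrm{poly}$.

All reductions start from the same problem.

**Definition 2.** A *$q$-bit instance of size $n$*, where $q\le n$, is a formula $F$ over $x_1,\ldots,x_n$ encoded in at most $n$ bits. Its *solutions* are its models and the all-false assignment. The *value* of an assignment is the binary number $x_1\cdots x_q$. The *optimum* is the greatest value of a solution.

A computation with fewer than $q$ queries to SAT reduces to finding the optimum of a $q$-bit instance [Kre88]. The formula describes the runs with guessed answers in which every positive answer has a witness. The value lists the answers and then the output. The run with the correct answers has the greatest value.

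The *reading* of a sequence is the $q$-bit number whose $i$-th bit is one exactly when $x_i$ is inferred. It takes $q$ inference queries. If the last revision entails that $x$ is a solution, the reading is at most the optimum. It equals the optimum when all minimal models are optimal solutions.

## 3 Traces and ladders

Sections 3 to 6 concern a fixed operator satisfying (C1) and (C2).

### 3.1 The order of traces

The positions $1,\ldots,m$ of a sequence are called *steps*. The alphabet comprises $x_1,\ldots,x_n$, a *flag* $z_t$ for each step, and *spare* variables that do not occur in the sequence. The number of spare variables is a fixed polynomial in $n$ and $m$, large enough for Lemma 3.

Each step $t$ has a *permission* $P_t$, a formula over $x_1,\ldots,x_n,z_1,\ldots,z_{t-1}$. Its revision is

$$S_t = z_t\wedge\bigwedge_{i\le t}(z_i\rightarrow P_i).$$

Such a sequence is called *flagged*. The permissions will always make every $S_t$ satisfiable.

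A pair $(x,T)$ of an assignment and a set of steps is *legal* if every $P_t$ with $t\in T$ is true under $x$ when exactly the flags of $T$ are raised. Replacing $T$ by an initial segment keeps a pair legal.

The *trace* of a model is the set of steps whose revisions it satisfies. It is the longest initial segment of its raised flags that is legal with its assignment $x$. The traces are therefore exactly the sets $T$ occurring in legal pairs. They correspond to the satisfiable Q-combinations of [Lib25].

A trace *ends* at its last step, and the empty trace ends at $0$. When $T$ ends before $t$, the set $T\cup\{t\}$ is written $T+t$.

**Lemma 1.** *Models with the same trace are equivalent after a flagged sequence. The resulting order of traces has the following properties.*

1. *If $T+t$ and $U+t$ are traces, then $T\le U$ if and only if $T+t\le U+t$.*
2. *A trace that is minimal among those ending at $t$ is strictly less than every trace ending before $t$.*

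*The comparison of two traces that end at or before $t$ is the same after $t$ revisions as at the end.*

*Proof.* All models are initially equivalent. By (C1) and (C2), two models that agree on $S_1,\ldots,S_t$ are still equivalent after $t$ revisions. Two models whose traces end at or before $t$ falsify all later revisions, so (C2) preserves their comparison.

For the first property, take models with traces $T+t$ and $U+t$. After $t-1$ revisions they are equivalent to models with traces $T$ and $U$, respectively. They both satisfy $S_t$, so (C1) preserves their comparison.

For the second, take a model whose trace is minimal among those ending at $t$. By the first property, it is a minimal model of $S_t$ after $t-1$ revisions. By Definition 1 it is minimal after $t$ revisions, and no model falsifying $S_t$ is. ∎

### 3.2 Ladders

A long increasing list of traces makes inference hard, provided that it has a short description.

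**Definition 3.** Let $U_1,\ldots,U_d$ be sets of steps that end before $t$, and let $0\le p'<p\le d$. The *graft* $(t,p,p')$ turns this list into

$$U_1+t,\ \ldots,\ U_p+t,\ U_{p'+1},\ \ldots,\ U_d .$$

A *ladder* is a strictly increasing list of traces obtained from a single trace by grafts.

A ladder is described by its initial trace and at most $m$ grafts. Its length is at most $2^m$, so the description has size polynomial in $m$. Its $k$-th element is computed in polynomial time by undoing the grafts: it is $U_k+t$ if $k\le p$, and $U_{k-p+p'}$ otherwise.

**Lemma 2.** *Let $E$ be a trace ending at $t_0$, and let $t_0<t_1<\cdots<t_q$. Assume that $E\cup T$ is a trace for every $T\subseteq\{t_1,\ldots,t_q\}$. Assume also that each $E+t_k$ is strictly less than all traces ending at or before $t_{k-1}$. Then a ladder of length $2^q$ exists.*

*Proof.* By induction on $k$, the traces $E\cup T$ with $T\subseteq\{t_1,\ldots,t_k\}$ form a ladder whose last element is $E$. This is trivial for $k=0$. Adding $t_k$ to all elements of the ladder for $k-1$ gives a strictly increasing list by Lemma 1. Its last element $E+t_k$ is strictly less than the whole ladder for $k-1$. The graft $(t_k,2^{k-1},0)$ therefore gives the ladder for $k$. ∎

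**Lemma 3.** *Given a flagged sequence $S$ and the description of a ladder of length at least $2^q$ for it, the optimum of every $q$-bit instance of size $n$ is computable in polynomial time by $q$ nonadaptive inference queries. Each query concerns $S$ followed by one revision.*

*Proof.* Let $U_1<U_2<\cdots$ be the ladder. Copy the instance onto spare variables $y_1,\ldots,y_n$. A circuit of polynomial size computes the set $U_{2^q-v}$ from the value $v$ of $y$. Its gates are represented by further spare variables.

The last revision $A$ states that $y$ is a solution, that the gates are evaluated correctly, and that each $S_t$ is true if and only if $t\in U_{2^q-v}$.

Every solution $y$ extends to a model of $A$, because each element of the ladder is the trace of some model and traces do not depend on the spare variables. A greater value gives a strictly smaller trace. The minimal models of $A$ therefore have optimal $y$. Asking whether $y_1,\ldots,y_q$ are inferred from $S\cdot A$ gives the optimum. ∎

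The sequence in Lemma 3 need not be related to the instance being solved. A single sequence with a long ladder, supplied as advice, solves all instances of a given size.

## 4 Complexity of inference

### 4.1 Overview

Natural revision finds an optimum from the most significant bit down, by narrowing its minimal models. Lexicographic revision finds it from the least significant bit up, by building a long ladder. An arbitrary operator may imitate either at each step, or do something in between. The reduction has to succeed in all cases.

The value is split into digits. For each possible value of a digit, a step promotes the solutions having that value, the *candidates*. It also admits the solutions having a greater digit, the *rivals*, which may have been promoted before. If the operator keeps moving beaten candidates to the front, it carries their rivals along and builds a ladder. Otherwise, the best digit is separated from the others, and the search moves to the next digit.

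The later search may be spoiled by a solution with a wrong earlier digit that overtakes the right one. For this reason its steps also admit all old traces, the *fillers*. The wrong solution has to pass the fillers, and each step that moves it also moves copies of those still ahead of it. This lengthens a ladder. The later search is repeated many times, so either one repetition is not spoiled or the ladder becomes long.

### 4.2 The sequence of revisions

Let $q=sb\ge2$. The value of an assignment $x$ is split into $s$ digits $d_1(x),\ldots,d_s(x)$ of $b$ bits each, the most significant first.

The steps are arranged in nested *stages*.

- A stage of depth $s+1$ is empty.
- A stage of depth $j\le s$ consists of $q$ consecutive *blocks*.
- Each block consists of $q^2$ consecutive *rounds*.
- Each round consists of $2^b$ steps with *labels* $0,\ldots,2^b-1$, followed by a stage of depth $j+1$.

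The labeled steps of these rounds are the *own steps* of the stage. The stages of depth $j+1$ are its *children*. The whole sequence is one stage of depth 1. Its length is

$$2^b\,(q^3+q^6+\cdots+q^{3s})\ \le\ M=2^{b+1}q^{3s}.$$

Every stage $K$ has a *boundary* $\sigma_K$ and, for each solution $x$, an *entry* $E_K(x)$. For the stage of depth 1 they are $0$ and the empty set. Let $K$ have depth $j$, and let $K'$ be its child in some round. Then $\sigma_{K'}$ is the number of steps of the sequence before that round, and

$$E_{K'}(x)=E_K(x)+t,$$

where $t$ is the own step of $K$ with label $d_j(x)$ in that round.

Let $t$ be an own step with label $v$ of a stage $K$ of depth $j$. Let $T$ be the set of flags raised before $t$. The permission $P_t$ is the disjunction of three cases.

- **Candidate.** $x$ is a solution, $d_j(x)=v$ and $T=E_K(x)$.
- **Rival.** $x$ is a solution, $d_j(x)>v$ and $T=E_K(x)\cup T'$. The possibly empty set $T'$ consists of own steps of $K$ from distinct blocks, all preceding the block of $t$.
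- **Filler.** $T$ ends at or before $\sigma_K$.

These conditions are expressed by the instance, tests on digits, and constraints on single flags and pairs of flags. They are formulae of size polynomial in $n$ and $M$. Every revision is satisfiable because the empty set is always a filler. The candidate case makes every pair $(x,E_K(x))$ legal.

### 4.3 Sound stages

The analysis refers to a fixed optimal solution $x^*$. The sequence does not depend on it.

A solution is *wrong* for a stage of depth $j$ if its first $j-1$ digits are not those of $x^*$. A trace $T$ is a *stray* of $K$ if $(x,T)$ is legal for some solution $x$ that is wrong for $K$, and $T$ consists of $E_K(x)$ and zero or more own steps of $K$ from distinct blocks.

**Definition 4.** A stage $K$ is *sound* if:

1. $E_K(x^*)\le U$ for every trace $U$ ending at or before $\sigma_K$;
2. $E_K(x^*)<W$ for every stray $W$ of $K$.

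The stage of depth 1 is sound. Only the empty trace ends at $0$, and no solution is wrong for this stage.

**Lemma 4.** *If the sequence has no ladder of length at least $2^q$, every sound stage of depth at most $s$ has a sound child.*

*Proof.* Let $K$ be sound, of depth $j\le s$. Write $E=E_K(x^*)$ and $v^*=d_j(x^*)$.

**Every child meets the first condition, strictly.** Let $t$ be an own step of $K$ with label $v^*$. Consider a legal pair $(x,T+t)$.

- In the filler case, $E\le T$ by the first condition of soundness.
- In the candidate case, either $T=E$ or $x$ is wrong for $K$. If $x$ is wrong then $T$ is a stray, and $E<T$.
- In the rival case $x$ is wrong for $K$, as otherwise its value would exceed that of $x^*$. Again $T$ is a stray, and $E<T$.

By Lemma 1, $E+t$ is minimal among the traces ending at $t$, and is strictly less than all traces ending earlier. For the child $K'$ in the round of $t$, this gives

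$$E_{K'}(x^*)<U\quad\text{for every trace }U\text{ ending at or before }\sigma_{K'}.\tag{1}$$

**Some block leaves the beaten candidates behind.** For $k=1,\ldots,q$, let $L_k$ be minimal among the traces that end before block $k$ of $K$. If $t$ is an own step with label less than $v^*$, then $E+t$ is a trace, because $x^*$ is a rival at $t$.

Suppose that every block $k$ contains such a step $t_k$ with $E+t_k<L_k$. The steps $t_k$ lie in distinct blocks, so the rival case makes $(x^*,E\cup T)$ legal for all $T\subseteq\{t_1,\ldots,t_q\}$. Lemma 2 then gives a ladder of length $2^q$, contrary to the assumption.

Some block $k$ therefore has $L_k\le E+t$ for all its own steps $t$ with label less than $v^*$. Fix this block and write $L=L_k$. Every child $K'$ in this block satisfies

$$L\le E_{K'}(x)\quad\text{for every solution }x\text{ that is wrong for }K'.\tag{2}$$

Indeed, if $x$ is already wrong for $K$, then $E_{K'}(x)$ is a stray of $K$, and $L\le E<E_{K'}(x)$. Otherwise $E_K(x)=E$ and $d_j(x)<v^*$, and (2) follows from the choice of the block.

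**Each unsound child in this block lengthens a ladder.** Suppose that none of the $q^2$ children in the block is sound. A ladder $U_1<\cdots<U_d$ with $U_d=L$ is maintained through the rounds of the block. At the start of each round, all its elements end before that round. Initially it consists of $L$ alone.

Let $K'$ be the child in the current round. By (1) it can only fail the second condition of soundness. It has a stray $W$ with

$$W\le E_{K'}(x^*)<U_1 .$$

Let $W_0,W_1,\ldots,W_r=W$ be the initial segments of $W$ that start from the entry $W_0$ of a wrong solution and add one step at a time. They are traces. The added steps lie in distinct blocks of $K'$, so $r\le q$.

Let $p_i$ be the number of elements of the ladder that are less than or equal to $W_i$. Then $p_0=d$ by (2), and $p_r=0$. Some $i$ has $p_{i-1}-p_i\ge d/q$. Write $p=p_{i-1}$, $p'=p_i$ and $W_i=W_{i-1}+t$.

All elements of the ladder end at or before $\sigma_{K'}$. They are fillers at $t$, so each $U_a+t$ is a trace. From $U_p\le W_{i-1}$, Lemma 1 and the definition of $p'$,

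$$U_1+t<\cdots<U_p+t\ \le\ W_i\ <\ U_{p'+1}<\cdots<U_d .$$

The graft $(t,p,p')$ gives a ladder of length $d+p-p'\ge d\,(1+1/q)$. Its last element is still $L$, and its elements end before the next round.

After $q^2$ rounds the length is at least $(1+1/q)^{q^2}\ge2^q$, contrary to the assumption. Some child is therefore sound. ∎

### 4.4 Hardness

**Lemma 5.** *Let $q=sb\ge2$ and $M=2^{b+1}q^{3s}$. The optimum of a $q$-bit instance of size $n$ is computable by at most $qM$ nonadaptive inference queries, each on at most $M+1$ revisions. Time and advice are polynomial in $n$ and $M$. The advice depends only on the operator, $n$, $s$ and $b$.*

*Proof.* If the sequence of some instance of size $n$ has a ladder of length at least $2^q$, the advice consists of that sequence and the description of the ladder. Lemma 3 then solves all instances.

Otherwise, the advice only says that no such ladder exists. The algorithm builds the sequence $S$ of the given instance. For each stage $K$ of depth $s+1$, let $A_K$ state that $x$ is a solution and that the raised flags are exactly $E_K(x)$. This formula is satisfiable, and its models have trace $E_K(x)$. The algorithm outputs the greatest reading of the sequences $S\cdot A_K$, of which there are at most $M$.

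No reading exceeds the optimum. By Lemma 4 and induction, some stage $K$ of depth $s+1$ is sound. The solutions that are wrong for it are the non-optimal ones, and their entries are strictly greater than $E_K(x^*)$. All minimal models of $A_K$ are therefore optimal, and the reading of $S\cdot A_K$ is the optimum. ∎

**Theorem 1.** *For every operator satisfying (C1) and (C2), inference is hard for $\mathrm P^{\mathrm{NP}[O(\log^2n/\log\log n)]}$ under polynomial-time truth-table reductions with polynomial advice.*

*Proof.* It suffices to solve instances of size $n$ with $c\log^2n/\log\log n$ bits, for each constant $c$. Choose $b=\lceil\log n\rceil$ and $s=\lceil c\log n/\log\log n\rceil$, and pad the value with false bits to length $q=sb$. Since $\log q=O(\log\log n)$, the number $q^{3s}$ is polynomial in $n$. So is $M$, and Lemma 5 applies. ∎

## 5 Short sequences of revisions

Theorem 1 counts queries in terms of the size of the input. Counting them in terms of the number of revisions gives a lower bound that assumes only that the polynomial hierarchy does not collapse.

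The next lemma is Kadin's easy/hard argument [Kad88], in a form that allows advice.

**Lemma 6.** *Let $N>k$ be constants. Suppose that a polynomial-time algorithm with polynomial advice and at most $k$ nonadaptive queries to SAT finds the position of the last satisfiable formula in a list of $N$ formulae, or reports that there is none. Then $\mathrm{coNP}\subseteq\mathrm{NP}/\mathrm{poly}$.*

*Proof.* Fix a size for the formulae, padding shorter ones. The *weight* of a list is the number of satisfiable queries that the algorithm makes on it. Some list $H$ of $i\le k$ unsatisfiable formulae has two properties:

1. every list of $N$ formulae ending in $H$ has weight at most $k-i$;
2. for every unsatisfiable $G$, some list of $N$ formulae ending in $G,H$ has weight $k-i$.

The empty list has the first property. If the second fails for some $G$, then $G,H$ has the first property with $i+1$ in place of $i$. This process stops at $i=k$ at the latest, since all weights are then zero and $N>k$ leaves room for $G$.

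Given $H$ as further advice, a nondeterministic algorithm recognizes the unsatisfiable formulae $G$. It guesses a list ending in $G,H$ and models for $k-i$ of its queries. By the first property, the other queries are unsatisfiable. The output on this list is therefore known, and it is the position of $G$ exactly when $G$ is satisfiable. The algorithm accepts if it is not. By the second property, a successful guess exists for every unsatisfiable $G$. ∎

**Theorem 2.** *Assume that the polynomial hierarchy does not collapse. There are absolute constants $c>0$ and $m_0$ such that the following holds for every operator satisfying (C1) and (C2) and every fixed $m\ge m_0$. Every polynomial-time algorithm for inference from at most $m$ revisions makes at least $c\log^2m/\log\log m$ queries to SAT on some input.*

*Proof.* Choose $b=\lfloor(\log m)/3\rfloor$ and $s=\lfloor\log m/(12\log\log m)\rfloor$. Then $q=sb=\Theta(\log^2m/\log\log m)$. From $q\le\log^2m$ follows $q^{3s}\le\sqrt m$, so $M+1\le m$ for large $m$.

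Let $N=2^q-1$, and let $G_1,\ldots,G_N$ be formulae not containing $x_1,\ldots,x_q$. The position of the last satisfiable one is the optimum of

$$\bigvee_{i=1}^N\big((x_1\cdots x_q=i)\wedge G_i\big).$$

Lemma 5 finds it with at most $qm$ inference queries.

Suppose that inference takes at most $a$ queries to SAT. Following all possible answers replaces them by fewer than $2^a$ nonadaptive queries. The position is then found with at most $qm2^a$ nonadaptive queries.

If $qm2^a<N$, Lemma 6 gives $\mathrm{coNP}\subseteq\mathrm{NP}/\mathrm{poly}$, which collapses the polynomial hierarchy to its third level [Yap83]. Therefore $a\ge q-O(\log m)$. ∎

## 6 Sufficient conditions for $\Delta^p_2$-hardness

The nesting of stages limits $q$ in Theorem 1. Each of the two conditions in this section makes nesting unnecessary, and allows every $q\le n$.

### 6.1 Polynomial comparison

Lexicographic revision has easy comparison [Lib25] and hard inference. Under (C1) and (C2), the first fact implies the second.

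**Theorem 3.** *If an operator satisfies (C1) and (C2) and has polynomial-time comparison, its inference problem is $\Delta^p_2$-hard under polynomial-time truth-table reductions with polynomial advice.*

*Proof.* The optimum can be found bit by bit, by testing the satisfiability of formulae $G$ stating that $x$ is a solution and begins with given bits.

For each such $G$, build a flagged sequence with steps $f_1,g_1,\ldots,f_q,g_q$ in this order. Step $f_i$ is permitted when no earlier flag is raised. Step $g_i$ is permitted when no earlier flag is raised or $x$ satisfies $G$. Say that $G$ *passes* if $\{g_i\}<\{f_i\}$ for all $i$. This is checked by $q$ comparisons.

If $G$ is unsatisfiable, then $\{g_i\}$ is the only trace ending at $g_i$. By Lemma 1, $G$ passes.

Suppose that a satisfiable $G$ passes, for some instance of size $n$. All subsets of $\{g_1,\ldots,g_q\}$ are then traces. Since $\{f_i\}$ is the only trace ending at $f_i$, it is strictly less than all traces ending earlier, and so is $\{g_i\}$. Lemma 2, with $E$ empty, gives a ladder of length $2^q$. With this sequence and ladder as advice, Lemma 3 solves all instances of size $n$.

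Otherwise, the formulae that pass are exactly the unsatisfiable ones. The optimum is then found in polynomial time by comparisons alone. ∎

### 6.2 The postulate $(\beta1)$

The postulate $(\beta1)$ bounds what a revision does to a non-minimal model by what another revision would have done. A reduction can exploit this by replacing one revision with another at a random time.

**Theorem 4.** *If an operator satisfies (C1), (C2) and $(\beta1)$, its inference problem is $\Delta^p_2$-hard under polynomial-time truth-table reductions with polynomial advice.*

*Proof.* Let $R=2q^2$, and choose $k_1,\ldots,k_q$ independently and uniformly from $\{1,\ldots,R\}$. All sequences in this proof share one alphabet with $2Rq$ flags.

The sequence has $q$ phases. Each solution $x$ has an entry $E_j(x)$ after phase $j$, and $E_0(x)$ is empty. With $k=k_j$, phase $j$ consists of the steps

$$f_1,\ g_1,\ \ldots,\ f_{k-1},\ g_{k-1},\ f_k,\ e .$$

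The permission of each $g_i$ is true. The steps $f_i$ and $e$ are permitted when $x$ is a solution and the earlier raised flags are exactly $E_{j-1}(x)$. The entry $E_j(x)$ is $E_{j-1}(x)+e$ if $x_j$ is true, and $E_{j-1}(x)+f_k$ otherwise.

The *test sequence* of phase $j$ consists of the first $j-1$ phases followed by $f_1,g_1,\ldots,f_R,g_R$. It does not depend on $k_j$, and it coincides with the actual sequence up to $f_k$.

If a test sequence has a ladder of length at least $2^q$, for some instance of size $n$ and some choices, Lemma 3 applies. Assume that none has.

Let $x^*$ be optimal. Phase $j$ is *correct* if $E_j(x^*)<E_j(x)$ for all solutions $x$ that differ from $x^*$ in the first $j$ bits. This holds vacuously for $j=0$. Assume it for $j-1$, and write $E=E_{j-1}(x^*)$.

In the test sequence, let $L_i$ be minimal among the traces ending before $f_i$. By Lemma 2, fewer than $q$ indexes $i$ have $E+g_i<L_i$. With probability at least $1-q/R$, the chosen index therefore has

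$$L_k\le E+g_k .\tag{3}$$

Phase $j$ is now proved correct when (3) holds. By Lemma 1, the traces $E+f_k$ and $E+e$ are the only minimal ones ending at $f_k$ and at $e$, and $E+e<E+f_k<L_k$. This settles the case where $x^*_j$ is true.

If $x^*_j$ is false, it remains to prove $E+f_k<W+e$, where $W=E_{j-1}(x)$ for a solution $x$ with $x_j$ true. Such a solution differs from $x^*$ in an earlier bit, so $E<W$.

Apply $(\beta1)$ to the state reached after $f_k$. Let $A$ be the revision of $g_k$ and $B$ that of $e$. They occupy the same position $t$ in the two sequences. Let $I$ be a model with assignment $x$ and raised flags $W+t$. Let $J$ be a model whose trace and raised flags are both $L_k$.

The model $I$ satisfies $A$ and $B$, and $J$ satisfies neither. After revising by $A$, the comparison $J\le I$ holds by (3) and $E+g_k<W+g_k$. Since $E<W$, the model $I$ is not a minimal model of $B$. By $(\beta1)$, the comparison $J\le I$ also holds after revising by $B$. Hence $E+f_k<L_k\le W+e$.

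All phases are correct with probability at least $1-q^2/R=1/2$. Append a revision stating that $x$ is a solution and that the raised flags are exactly $E_q(x)$. The reading is never greater than the optimum, and equals it when all phases are correct.

The greatest reading of $n+1$ independent repetitions is wrong with probability at most $2^{-n-1}$. There are fewer than $2^{n+1}$ instances of size $n$, so some fixed choices succeed on all of them, as in [Adl78]. These choices are the advice. ∎

The theorem covers lexicographic, natural and restrained revision [CB19] and all proper ordinal interval operators [BC18].

## 7 Operators that need few queries

The upper bounds use the census technique [Hem89]. A decision made by $r$ rounds of at most $k$ nonadaptive queries can be made by $O(r\log(k+1))$ adaptive queries. Binary search finds the number of positive answers in each round in turn. Given these numbers for the earlier rounds, a nondeterministic machine recovers their answers by guessing that many witnesses. One last query gives the decision.

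### 7.1 Operators that forget

**Theorem 5.** *Some operator satisfies all postulates of Section 2.2 except (C2), and some operator all except (C1), such that inference from $m$ revisions takes polynomial time and $O(\log m)$ queries to SAT.*

*Proof.* Write a state as its list of classes $[C(0),\ldots,C(k)]$, and let $\min(A)$ be the minimal models of $A$. Ignoring empty classes, the two operators revise it by $A$ into

$$[\,C(0)\cap A,\ \ldots,\ C(k)\cap A,\ \neg A\,]$$

and

$$[\,\min(A),\ A\setminus\min(A),\ C(0)\setminus A,\ \ldots,\ C(k)\setminus A\,].$$

The first satisfies (C1) and the second (C2). Both place all models of $A$ strictly before the others. They therefore satisfy (C3), (C4) and (P), and the premise of $(\beta1)$ never holds.

The first is very radical revision, for which the bound is known [Lib23]. Its minimal models are those of the longest satisfiable conjunction $S_i\wedge\cdots\wedge S_m$. One round of $2m$ queries tells which of these conjunctions are satisfiable and which entail $Q$.

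For the second, let $K_t$ be the minimal models after $t$ revisions. Let $\pi(t)$ be the greatest $i<t$ such that $S_i\wedge S_t$ is satisfiable. If there is none, then $K_t=S_t$. Otherwise, no model of $S_t$ satisfies a revision strictly between $\pi(t)$ and $t$. Hence $K_t$ is $S_t\wedge K_{\pi(t)}$ if this is satisfiable, and $S_t\wedge S_{\pi(t)}$ if not.

By induction, $K_t$ is the conjunction of an initial part of $S_t,S_{\pi(t)},S_{\pi(\pi(t))},\ldots$. A first round of queries determines $\pi$. A second tells which of these at most $m^2$ conjunctions are satisfiable and which entail $Q$. The answers determine every $K_t$ and the result. ∎

Theorems 2 and 5 identify the postulates responsible for the cost.

**Corollary 1.** *Assume that the polynomial hierarchy does not collapse. A set of postulates from Section 2.2 is satisfied by an operator whose inference takes polynomial time and $O(\log m)$ queries to SAT if and only if it does not contain both (C1) and (C2).*

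### 7.2 An operator that does not forget

The lower bound of Theorem 2 cannot be raised to linear.

**Theorem 6.** *Some operator satisfies (C1)–(C4) and allows inference from $m$ revisions in polynomial time with $O(\sqrt m\log m)$ queries to SAT.*

*Proof.* Natural revision [Bou96] moves $\min(A)$ to a new first class and changes nothing else. It satisfies (C1)–(C4).

Cut the sequence into consecutive segments of lengths $1,2,3,\ldots$, the last possibly incomplete. Apply natural revision to each segment separately, from the flat state. Compare two models by the order of the last segment, and break ties by the earlier segments from the latest to the first.

A new revision $A$ changes only the order of highest priority, which is flat when a segment begins. The new minimal models are the minimal models of $A$ in that order, with ties broken by the earlier segments. This is what Definition 1 requires.

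The postulates (C1) and (C2) are inherited from natural revision. For (C3) and (C4), let $I$ satisfy $A$ and $J$ falsify it. If $I$ is strictly less than $J$ in the order of highest priority, it remains so. If they are equivalent in it, then either $I$ becomes strictly less or the tie is broken as before.

Let $A_1,\ldots,A_k$ be a segment. Its minimal models after $i$ revisions are $K_i=A_i\wedge K_p$, where $K_0$ is true and $p<i$ is the greatest index making this conjunction satisfiable. Its final order ranks a model by the last $K_i$ that it satisfies, later being better. Each $K_i$ is a conjunction of revisions and is found by one round of queries. All segments are processed together in $O(\sqrt m)$ rounds.

The minimal models of the whole sequence are then found from the last segment to the first. For each segment, conjoin the last $K_i$ that is consistent with the conjunction built so far. This takes $O(\sqrt m)$ further rounds, and one more query tests $Q$. Every round has $O(m)$ queries. ∎

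## 8 Conclusions

Retaining the comparisons on which a revision is silent has a computational cost that does not depend on the operator. Unless the polynomial hierarchy collapses, logarithmically many queries to SAT in the number of revisions are attainable only by giving up (C1) or (C2). Giving up either is enough.

The agreement of lexicographic, natural and restrained revision on the hardness of inference has a common cause. They all satisfy (C1), (C2) and $(\beta1)$, and these postulates force $\Delta^p_2$-hardness under non-uniform reductions. Under (C1) and (C2), polynomial comparison forces it as well.

The exact cost of (C1) and (C2) remains open. Assuming that the polynomial hierarchy does not collapse, the cheapest operators satisfying them need between $\Omega(\log^2m/\log\log m)$ and $O(\sqrt m\log m)$ queries. The lower bound stops where it does because each digit multiplies the length of the sequence by $q^3$. Proving $\Delta^p_2$-hardness for all operators along these lines would require the digits to share their repetitions. An operator needing only polylogarithmically many queries is not excluded.

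The reductions use advice, mainly to name a sequence with a long ladder when one exists. Whether they can be made uniform is also open.

## References

[Adl78] L. Adleman. Two theorems on random polynomial time. In *Proceedings of FOCS*, 1978.

[AGM85] C. E. Alchourrón, P. Gärdenfors and D. Makinson. On the logic of theory change: partial meet contraction and revision functions. *Journal of Symbolic Logic*, 50, 1985.

[BC18] R. Booth and J. Chandler. On strengthening the logic of iterated belief revision: proper ordinal interval operators. In *Proceedings of KR*, 2018. arXiv:1807.09942.

[BH91] S. R. Buss and L. Hay. On truth-table reducibility to SAT. *Information and Computation*, 91, 1991.

[BM06] R. Booth and T. Meyer. Admissible and restrained revision. *Journal of Artificial Intelligence Research*, 26, 2006.

[Bou96] C. Boutilier. Iterated revision and minimal change of conditional beliefs. *Journal of Philosophical Logic*, 25, 1996.

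[CB19] J. Chandler and R. Booth. Elementary iterated revision and the Levi identity. arXiv:1907.01224, 2019.

[DP97] A. Darwiche and J. Pearl. On the logic of iterated belief revision. *Artificial Intelligence*, 89, 1997.

[Hem89] L. A. Hemachandra. The strong exponential hierarchy collapses. *Journal of Computer and System Sciences*, 39, 1989.

[JT07] Y. Jin and M. Thielscher. Iterated belief revision, revised. *Artificial Intelligence*, 171, 2007.

[Kad88] J. Kadin. The polynomial time hierarchy collapses if the Boolean hierarchy collapses. *SIAM Journal on Computing*, 17, 1988.

[Kre88] M. W. Krentel. The complexity of optimization problems. *Journal of Computer and System Sciences*, 36, 1988.

[Lib97] P. Liberatore. The complexity of iterated belief revision. In *Proceedings of ICDT*, 1997.

[Lib23] P. Liberatore. Mixed iterated revisions: rationale, algorithms and complexity. *ACM Transactions on Computational Logic*, 24, 2023. arXiv:2104.03571.

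[Lib25] P. Liberatore. Forgetting in short and heterogeneous sequences of belief revisions. arXiv:2504.13986, 2025.

[Neb98] B. Nebel. How hard is it to revise a belief base? In *Handbook of Defeasible Reasoning and Uncertainty Management Systems*, volume 3. Kluwer, 1998.

[SB22] K. Sauerwald and C. Beierle. Iterated belief change, computationally. In *Proceedings of KR*, 2022.

[SKLM20] N. Schwind, S. Konieczny, J.-M. Lagniez and P. Marquis. On computational aspects of iterated belief change. In *Proceedings of IJCAI*, 2020.

[Yap83] C. K. Yap. Some consequences of non-uniform conditions on uniform classes. *Theoretical Computer Science*, 26, 1983.
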